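# OPTIMAL ERROR EXPONENTS FOR ADAPTIVE CONTROL OF MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

We consider adaptive control of a finite irreducible Markov decision process with known transition supports. When no state-action pair is critical, an efficient policy can eventually stop taking nonoptimal actions, and we ask how soon. For almost every reward structure we determine the best exponential tails of the time of the last mistake and of the total loss. A single policy attains both exponents at almost all transition laws for which exponential tails are possible, and it has the least logarithmic regret whenever critical pairs exist. It is built from restarted trials and calibrated forecasts. Certainty equivalence and the classical index policies can miss the optimal exponent by an arbitrarily large factor.

**1. Introduction.** Consider a finite Markov decision process (MDP) with known rewards and transition supports, an unknown transition law $P$, and irreducible stationary policies. Burnetas and Katehakis (1997), henceforth BK, proved that the least regret of a uniformly fast policy is $\mathbf M(P)\log N+o(\log N)$. The constant is a sum over *critical* pairs, the nonoptimal actions that a change in their own transition probabilities would make optimal. Since the supports are known, there may be no such pairs. BK leave the fastest rate of convergence in that case as an open problem.

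When $\mathbf M(P)=0$ the regret can be kept bounded, so its order no longer distinguishes good policies. There is then a last mistake, at a random time $\tau$, and a finite total loss $L$. We ask how light the tails of $\tau$ and $L$ can be, and whether one policy can make them lightest for all $P$ at once. Theorem 1 gives the exponents and such a policy.

It is not evident that a uniformly best policy should exist. Without control, empirical distributions give uniformly optimal error exponents (Hoeffding 1965). Under control, misleading data change the actions, and the actions change the rate at which the data are corrected. For several fixed budget identification problems, no sampling rule has the best exponent at every parameter (Degenne 2023). In the present problem the natural candidates also fail, as we show in §7. The construction below succeeds because the rows of $P$ vary independently, so that any array of observed rows is explained by some admissible law.

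Later work on the theorem of BK has mostly concerned the coefficient of $\log N$; see Ok, Proutiere and Tranos (2018), Pesquerel and Maillard (2022) and Boone (2025). Bounded regret was obtained for structured bandits by Bubeck, Perchet and Rigollet (2013) and Lattimore and Munos (2014). Slivkins, Xu and Zuo (2025) characterized the bandits in which greedy choice succeeds, by a condition analogous to our self-correction. Karajgikar, Borrero and Vogiatzis (2026) did the same for partial monitoring and obtained exponentially small error probabilities. We know of no earlier determination of the best exponent, or of a policy attaining it uniformly.

Polynomial regret tails were studied by Salomon and Audibert (2011). Their exact exponent for efficient bandit policies is due to Fan and Glynn (2024) and, for finite supports, to Panda and Agrawal (2026). Claim (iv) of Theorem 1 is the MDP counterpart of those results and is included to complete the classification. The main contribution is claim (iii).

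Several ingredients of the policy are borrowed. Following a candidate while testing it goes back to Agrawal, Teneketzis and Anantharam (1989) and Graves and Lai (1997); see also Foster and Young (2003). The test statistic is that of Honda and Takemura (2010). The fixed point forecasts are those of Kakade and Foster (2008) and Foster and Hart (2021). Their use to obtain optimal error exponents appears to be new.

In §2 we describe the model and define the exponents. The policies and the main theorem are given in §3, and estimates for transition frequencies in §4. The lower bounds are proved in §5 and their attainment in §6. In §7 we compare with the index policies of BK. Appendix A contains the proofs of three lemmata, and Appendix B a two state example.

**2. The incomplete information model.** The state space $S$ and the action sets $A(x)$ are finite. A pair $z=(x,a)$ has a known reward $r(z)$, a known support $S^+(z)\subseteq S$, and an unknown transition vector $p_z\in\Theta(z)$. Here $\Theta(z)$ is the set of probability vectors with support exactly $S^+(z)$. Thus $P\in\tilde{\mathscr P}=\prod_z\Theta(z)$. Let $\mathscr A=\prod_xA(x)$ be the set of deterministic policies, with $|\mathscr A|\ge2$. We write $z\notin f$ if $a\ne f(x)$. The following is assumed throughout.

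ASSUMPTION (A). Every $f\in\mathscr A$ has an irreducible transition matrix.

Let $g^*,h^*$ solve the average reward optimality equations, and put
$$\phi^*(z;P)=g^*+h^*(x)-r(z)-p_zh^*\ge0.$$
The optimal actions $O(x;P)$ are those with $\phi^*=0$, and $\mathscr O(P)=\prod_xO(x;P)$ is the set of gain optimal deterministic policies. Let $T_N(z)$ and $T_N(x)$ count occurrences before period $N$. The regret $R_N^\pi(P)$ is the optimal expected $N$-period reward minus that of $\pi$. The initial state is arbitrary and is suppressed.

Let $\mathbf I(q,p)$ be the Kullback–Leibler information. For a probability vector $q$ and a real vector $v$ on $S^+(z)$, put
$$K(q,v)=\inf\{\mathbf I(q,q'):q'\in\Theta(z),\ q'v>0\}.$$
This is nonincreasing in $v$. An infimum over the empty set is $\infty$, and $|\cdot|$ denotes the $\ell_1$ norm of a vector.

**2.1. Flows and unobservable quantities.**

(i) *Flows.* An *arc* is a pair $(z,y)$ with $z=(x,a)$ and $y\in S^+(z)$; it leads from $x$ to $y$. Let $d$ be the number of arcs. For a nonnegative vector $n$ on arcs, put $n(z)=\sum_yn(z,y)$ and
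$$\mathbf I_P(n)=\sum_{z,y}n(z,y)\log\frac{n(z,y)}{n(z)p_z(y)},\qquad \phi(n)=\sum_zn(z)\phi^*(z;P).$$
The function $\mathbf I_P$ is continuous, convex and positively homogeneous. For a law $Q=(q_z)$, let $\Delta(n,Q)$ be the vector with entries $n(z,y)-n(z)q_z(y)$.

A *flow* is a probability vector on arcs whose inflow and outflow agree at every state. Let $\mathscr F_f$ be the set of flows that are positive exactly on the arcs of $f$. The stationary arc frequencies $m_f(Q)$ of $f$ under $Q$ belong to $\mathscr F_f$. Conversely, each $m\in\mathscr F_f$ is of this form and determines the rows of $Q$ used by $f$.

(ii) *What a flow reveals.* The gain $g$ and normalized bias $h$ of $f$ are smooth functions of $m\in\mathscr F_f$. For $z=(x,a)\notin f$, define the vector $v_z(m)$ by
$$v_z(y;m)=r(z)+h(y)-g-h(x),\qquad y\in S^+(z).$$
By the optimality equations,
$$f\in\mathscr O(Q)\iff q_zv_z(m_f(Q))\le0\quad\text{for all }z\notin f,\tag{2.1}$$
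and $f$ is uniquely optimal exactly when all these inequalities are strict. Put
$$\psi^+(m)=\max_{z\notin f}\max_yv_z(y;m),\qquad \psi^-(m)=\max_{z\notin f}\min_yv_z(y;m).$$
If $\psi^+(m)<0$, the flow proves that $f$ is uniquely optimal, whatever the unused rows are. If $\psi^-(m)>0$, it proves that $f$ is not optimal.

(iii) *Self-correcting laws.* Let $\mathscr P_0$ be the open set of laws $P$ for which some $f^*$ has $\psi^+(m_{f^*}(P))<0$ and every $f\ne f^*$ has $\psi^-(m_f(P))>0$. For instance, suppose that decisions have known consequences and only uncontrolled states have random transitions. Then $\psi^+=\psi^-$, and $\mathscr P_0$ contains every law with a unique optimal policy.

For $P\in\mathscr P_0$, the set $\mathscr M$ of *misleading flows* is the closure of
$$\{m\in\mathscr F_{f^*}:\psi^+(m)>0\}\ \cup\bigcup_{f\ne f^*}\{m\in\mathscr F_f:\psi^-(m)<0\}.$$
These flows leave the optimal policy in doubt, or leave a nonoptimal one plausible. Define
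$$\mathbf D_\tau(P)=\inf_{m\in\mathscr M}\mathbf I_P(m),\qquad \mathbf D_L(P)=\inf_{m\in\mathscr M,\ \phi(m)>0}\frac{\mathbf I_P(m)}{\phi(m)}.$$

(iv) *The polynomial exponent.* For $p\in\Theta(z)$ with $pv>0$, put $\bar v=\max_yv(y)$ and
$$\gamma(p,v)=\sup\Big\{\gamma\ge1:\sum_yp(y)\big(1-v(y)/\bar v\big)^\gamma\le1\Big\}.$$
The sum is convex in $\gamma$ and is less than $1$ at $\gamma=1$. Hence $\gamma(p,v)>1$, and it is finite exactly when $\min v<0$. With $v_z=v_z(m_f(P))$, let
$$\mathbf G(P)=\min_{f\notin\mathscr O(P)}\ \sum_{z\notin f:\ p_zv_z>0}\gamma(p_z,v_z)\ \in(1,\infty].$$

The next condition excludes degenerate rewards. It is used only where stated.

ASSUMPTION (B). For each $f$, let $m_i\in\mathscr F_f$ converge to $m$. If $\limsup\psi^-(m_i)\le0$, then $m$ is a limit of flows in $\mathscr F_f$ with $\psi^-<0$. If $\liminf\psi^+(m_i)\ge0$, then $m$ is a limit of flows in $\mathscr F_f$ with $\psi^+>0$.

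**2.2. Optimality criteria.** A policy is *uniformly fast* (UF) if $R_N^\pi(P)=o(N^\alpha)$ for all $P$ and $\alpha>0$. We use the following results of BK (Lemma 1, Propositions 1 and 2, Theorems 1 and 2).

(F1) Every policy satisfies $R_N^\pi(P)=\sum_z\phi^*(z;P)\mathbf E^{\pi,P}T_N(z)+O(1)$.

(F2) For each $P$ there is $\rho>0$ such that $\mathbf P^{\pi,P}[T_N(x)\le\rho N]\to0$ for all $x$ and $\pi$.

(F3) Let $f\in\mathscr O(P)$ and $v_z=v_z(m_f(P))$. A nonoptimal pair $z$ is critical exactly when $\max v_z>0$. In that case $\mathbf K(z;P)=K(p_z,v_z)\in(0,\infty)$, and every UF policy has $\liminf\mathbf E^{\pi,P}T_N(z)/\log N\ge1/\mathbf K(z;P)$.

The constant $\mathbf M(P)$ is the sum of $\phi^*/\mathbf K$ over critical pairs. A UF policy has *uniformly maximum convergence rate* (UM) exactly when $R_N^\pi(P)\sim\mathbf M(P)\log N$ at all $P$ with $\mathbf M(P)>0$. By (F1) and (F3), it then satisfies $\mathbf E^{\pi,P}T_N(z)\sim\log N/\mathbf K(z;P)$ for each critical pair.

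A *mistake* is a period $t$ in which $A_t\notin O(X_t;P)$. Let $\tau$ be the time of the last mistake, with $\tau=-1$ if there is none, and let $L=\sum_{t\ge0}\phi^*(X_t,A_t;P)$. The *error exponents* of $\pi$ are
$$\chi_\tau(\pi,P)=\liminf_{N\to\infty}\frac{-\log\mathbf P^{\pi,P}[\tau\ge N]}N,\qquad \chi_L(\pi,P)=\liminf_{N\to\infty}\frac{-\log\mathbf P^{\pi,P}[L\ge N]}N.$$
The regret still to be incurred after period $N$, namely $\mathbf E\sum_{t\ge N}\phi^*(X_t,A_t;P)$, lies between constant multiples of $\mathbf P[\tau\ge N]$ and $\sum_{t\ge N}\mathbf P[\tau\ge t]$. Thus $\chi_\tau$ is also its exponential rate of decay.

LEMMA 1. (i) *For given supports, (B) holds for Lebesgue almost every $r$.*

(ii) *If $P\in\mathscr P_0$, then $\mathbf M(P)=0$ and $\mathbf D_\tau(P)>0$.*

(iii) *Under (B), almost every $P$ with $\mathbf M(P)=0$ either belongs to $\mathscr P_0$ or has $\mathbf G(P)<\infty$.*

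**3. Trial policies and the main theorem.** A policy of our class runs a sequence of trials. Each trial follows one deterministic policy and judges it from the observations of that trial alone. A forecasting rule selects the policy for the next trial.

*Trials.* A trial of $f$ with minimum length $\ell\ge3$ follows $f$ for $\ell$ periods. Afterwards it may occasionally use a pair $z\notin f$, which we call a *probe*. At age $u\ge\ell$, let $n_u$ be the arc counts of the trial, $t_z$ the number of probes of $z$, and $\hat q_z$ the empirical distribution of their outcomes.

The *record* $m_u\in\mathscr F_f$ is formed from the walk made during the trial. Replace each probe by a shortest walk along arcs of $f$ with the same endpoints. Append a shortest walk along arcs of $f$ that uses all of them and ends at the starting state of the trial. Then normalize the arc counts.

Put $\hat v_z=v_z(m_u)-1/\log u$. A pair $z\notin f$ is *settled* if $\max\hat v_z\le0$, or if $t_z\ge1$ and $t_zK(\hat q_z,\hat v_z)\ge\log u$. At each age $u\ge\ell$, apply the following rule.

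(I) Stop the trial if $\psi^-(m_u)>1/\log u$, or if some unsettled pair has $t_z\ge\log^4u$.

(II) Otherwise probe an unsettled pair at the current state if there is one, and follow $f$ if there is none.

The age at stopping is the length $U\le\infty$ of the trial. The trial is *short* if $U=\ell$. Since $t_z\le\log^4u+1$, on every history
$$|n_u-um_u|=O(\log^4u).\tag{3.1}$$
The rule also gives two properties directly.

(T1) If the trial continues at age $u\ge\ell$, then $\psi^-(m_u)\le1/\log u$.

(T2) If the trial stops or probes at age $u$, then $\psi^+(m_u)>0$.

*Forecasts.* Fix a flow $\bar m_f\in\mathscr F_f$ for each $f$, and let $\kappa$ be the least positive entry of these flows. For $k\ge1$, let $\mathscr Q_k$ be the set of laws whose entries on all arcs are at least $\kappa/k$. It is a product, over pairs, of nonempty compact convex sets.

LEMMA 2. *There is $C_k\ge1$ with the following property. Let $Q\in\mathscr Q_k$, let $\mathscr D\subseteq\mathscr A$ be a product set, and let $\mu$ be a nonnegative combination of flows in $\bigcup_{f\in\mathscr D}\mathscr F_f$. Then some nonnegative combination $\mu'$ of the flows $m_f(Q)$, $f\in\mathscr D$, satisfies $|\mu'|=|\mu|$ and $|\mu-\mu'|\le C_k|\Delta(\mu,Q)|$.*

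Gains are continuous in the law, so each law has a neighborhood in which no new optimal policy appears. By compactness, there are laws $Q^1,\dots,Q^{s_k}\in\mathscr Q_k$ and a continuous partition of unity $w_1,\dots,w_{s_k}$ on $\mathscr Q_k$ such that
$$w_i(Q)>0\ \Longrightarrow\ \mathscr O(Q)\subseteq\mathscr O(Q^i)\ \text{ and }\ \max_z|q_z-q_z^i|\le\frac1{kC_k}.\tag{3.2}$$
Choose integers $1=j_1<j_2<\cdots$ with $\sum_{i\le k}C_is_i\le j_k^{1/4}$ for $k\ge2$. *Stage* $k$ consists of the trials $j_k\le j<j_{k+1}$. It keeps vectors $Z_1,\dots,Z_{s_k}\in\mathbb R^d$, which are zero when the stage begins.

Trial $j$ has minimum length $\ell_j=j+2$. Its policy $f_j$ is chosen as follows.

(III) The trials whose index is a perfect square run cyclically through $\mathscr A$.

(IV) For any other trial $j$ of stage $k$, put $\Xi(Q)=\sum_iw_i(Q)Z_i$. Regarding laws as vectors on arcs, choose $Q_j\in\mathscr Q_k$ such that
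$$\langle\Xi(Q_j),Q-Q_j\rangle\le0\qquad\text{for all }Q\in\mathscr Q_k,\tag{3.3}$$
and take $f_j\in\mathscr O(Q_j)$. If the trial turns out to be short, with final record $m^{(j)}$, put
$$\mu_j=(1-1/k)\,m^{(j)}+\bar m_{f_j}/k$$
and add $w_i(Q_j)\ell_j\Delta(\mu_j,Q_j)$ to each $Z_i$. No other trial changes the $Z_i$.

A solution of (3.3) exists. Indeed, by Brouwer's theorem, the map sending $Q$ to the Euclidean projection of $Q+\Xi(Q)$ on $\mathscr Q_k$ has a fixed point. Let $C_T$ be the class of policies defined by (I)–(IV).

We explain the design before stating the theorem. To make a mistake in period $N$ as improbable as possible, nearly every earlier period must contribute $\mathbf D_\tau(P)$ to the information against $P$. By (T1) and (T2), long trials do so, and so do stopped trials of $f^*$. A short trial of a nonoptimal policy may contribute nothing, since typical data refute it. The forecasts deal with these trials. Pooled near a forecast $Q^i$, the data of the short trials agree with $Q^i$ on every history. If $Q^i$ recommends a nonoptimal policy, the pooled data are therefore misleading, even when individual trials are not.

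THEOREM 1. *Let $\pi^*\in C_T$. Under Assumption (A) the following hold.*

(i) *The policy $\pi^*$ is UM, and $R_N^{\pi^*}(P)=O(1)$ whenever $\mathbf M(P)=0$.*

(ii) *For every UF policy $\pi$ and every $P\in\mathscr P_0$,*
$$\chi_\tau(\pi,P)\le\mathbf D_\tau(P),\qquad\chi_L(\pi,P)\le\mathbf D_L(P).$$

(iii) *Under (B), $\pi^*$ attains equality in both bounds at every $P\in\mathscr P_0$.*

(iv) *If $\mathbf M(P)=0$ and $\mathbf G(P)<\infty$, then $\mathbf P[\tau\ge N]$ and $\mathbf P[L\ge N]$ are at least $N^{-\mathbf G(P)-o(1)}$ under every UM policy. Under $\pi^*$ both equal $N^{-\mathbf G(P)+o(1)}$.*

PROOF. Claim (ii) and the lower bounds in (iv) are Theorem 2 of §5. Claim (i) and the upper bounds in (iv) follow from Proposition 3 of §6. Claim (iii) follows from (ii) and Theorem 3. □

If $\mathbf M(P)>0$, then $\tau=\infty$ almost surely under every UF policy, by the proof of Theorem 2 of BK. By Lemma 1, Theorem 1 therefore determines the best tails of a UM policy for almost every $(r,P)$.

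**4. Arc frequencies.** We first give a large deviations bound for an arbitrary policy, and then describe a single trial.

PROPOSITION 1. *Cut the first $N$ transitions into at most $\sqrt{2N}+1$ consecutive blocks, in a way that may depend on the history. Let $n^{(1)},n^{(2)},\dots$ be their arc counts. Then, uniformly in $w$ and $\pi$,*
$$\mathbf P^{\pi,P}\Big[\sum_j\mathbf I_P(n^{(j)})\ge w\Big]\le\exp\{-w+O(\sqrt N\log N)\}.$$

PROOF. Fix a sequence of count vectors; it determines the block lengths. Consider the time dependent law that uses the rows $n^{(j)}(z,\cdot)/n^{(j)}(z)$ in block $j$, and $p_z$ where $n^{(j)}(z)=0$. For any history with the given counts, its probability under $P$ equals its probability under this law times $\exp\{-\sum_j\mathbf I_P(n^{(j)})\}$. The sequence therefore has probability at most this exponential. There are at most $(N+1)^{d(\sqrt{2N}+1)}$ sequences. □

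LEMMA 3. *Let $\bar v=\max v>0$.*

(i) *$K(q,v)=\sup_{0\le\lambda<1}\sum_yq(y)\log(1-\lambda v(y)/\bar v)$. In particular, $K$ is lower semicontinuous in $q$.*

(ii) *Let $p\in\Theta(z)$, $pv>0$ and $1\le\gamma<\gamma(p,v)$. For all sufficiently small $\delta>0$ and all $q$, $\mathbf I(q,p)\ge\gamma K(q,v-\delta)$.*

(iii) *If instead $\gamma>\gamma(p,v)$, some $q\in\Theta(z)$ has $qv<0$ and $\mathbf I(q,p)<\gamma K(q,v)$.*

Call a function of $u$ *negligible* if it is $O(u^{-\beta})$ for every $\beta$.

PROPOSITION 2. *Fix $P$. The following bounds for a trial of $f$ are uniform in its minimum length $\ell$ and its starting state.*

(i) *If $f\in\mathscr O(P)$, then $\mathbf P[u\le U<\infty]$ is negligible.*

(ii) *If $f\in\mathscr O(P)$ and $z$ is neither optimal nor critical, the probability of a probe of $z$ at some age $\ge u$ is negligible.*

(iii) *If $f\in\mathscr O(P)$, $z$ is critical and $\epsilon>0$, the number $t_z(N)$ of probes of $z$ before age $N$ satisfies*
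$$\mathbf E\big[t_z(N)-(1+\epsilon)\log N/\mathbf K(z;P)\big]^+=O(1).$$

(iv) *If $f\notin\mathscr O(P)$ and $\beta<\mathbf G(P)$, then $\mathbf P[U>u]=O(u^{-\beta})$ for $u\ge2\ell$.*

PROOF. Write $v_z=v_z(m_f(P))$. Draw the probe outcomes of the different pairs in advance, as independent i.i.d. sequences, with empirical distributions $\hat q_{z,t}$.

Call age $u$ *accurate* if $|m_u-m_f(P)|\le u^{-1/4}$. Each coordinate of $\Delta(n_u,P)$, stopped at $U$, is a martingale with increments bounded by $1$. By Azuma's inequality, all coordinates are at most $u^{2/3}$ in absolute value outside an event of negligible probability. Then (3.1) and Lemma 2, with $\mathscr D=\{f\}$, give $|m_u-m_f(P)|=O(u^{-1/3})$. Thus the probability that age $u$ is reached and is inaccurate is negligible. At large accurate ages,
$$v_z-\frac3{2\log u}\le\hat v_z\le v_z-\frac1{2\log u}.\tag{4.1}$$

(i) Here $p_zv_z\le0$ for all $z\notin f$. By (4.1), $p_z\hat v_z\le-1/(2\log u)$, which excludes the first condition in (I). By Hoeffding's inequality, outside an event of probability $O(\exp\{-c\log^{4/3}u\})$ we have $|\hat q_{z,t}-p_z|\le t^{-1/3}$ for all $t\ge\log^4u$. For such $t$ and large $u$, it follows that $\hat q_{z,t}\hat v_z\le-1/(4\log u)$. Pinsker's inequality then gives $tK(\hat q_{z,t},\hat v_z)\ge c'\log^2u\ge\log u$, which excludes the second condition. Hence $\mathbf P[U=u]$ is negligible, and (i) follows by summation.

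(ii) Since $\max v_z\le0$, the pair is settled whenever (4.1) holds.

(iii) The expected number of ages at which (4.1) fails is bounded. By Lemma 3(i) and Hoeffding's inequality, so is the expected number of $t\ge1$ with $K(\hat q_{z,t},v_z)<\mathbf K(z;P)/(1+\epsilon)$. Apart from the first probe and the probes made at such ages or counts, every probe of $z$ is made at a count $t$ satisfying
$$t\,\mathbf K(z;P)/(1+\epsilon)\le tK(\hat q_{z,t},\hat v_z)<\log N.$$
Each count is used at most once.

(iv) Call $z\notin f$ improving if $p_zv_z>0$. For these pairs choose $1\le\gamma_z<\gamma(p_z,v_z)$ with $\sum_z\gamma_z>\beta$, and choose $\delta$ as in Lemma 3(ii).

Suppose that $u$ is large, $U>u$, and all ages in $[u/2,u]$ are accurate. By (3.1), each state is visited at least $cu$ times in this interval, while there are only $O(\log^4u)$ probes. By (II), each improving pair is therefore settled at some age in the interval. At that age $\max\hat v_z>0$ and $\hat v_z\ge v_z-\delta$. Hence, for some $1\le t\le\log^4u+1$,
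$$t\,\mathbf I(\hat q_{z,t},p_z)\ge\gamma_z\,tK(\hat q_{z,t},v_z-\delta)\ge\gamma_z\log(u/2).$$
For fixed $t$, the method of types bounds the probability of this event by $(t+1)^{|S|}(u/2)^{-\gamma_z}$. Sum over $t$ and multiply over the independent pairs. □

**5. The asymptotic lower bounds.** We use the following standard consequence of the chain rule and the data processing inequality; see Garivier, Ménard and Stoltz (2019). If $E_N$ depends on the first $N$ transitions and $\mathbf P^{\pi,Q}[E_N]\to1$, then
$$-\log\mathbf P^{\pi,P}[E_N]\le(1+o(1))\Big(\sum_z\mathbf E^{\pi,Q}T_N(z)\,\mathbf I(q_z,p_z)+\log2\Big).\tag{5.1}$$
Mistakes and losses always refer to $P$.

THEOREM 2. (i) *If $\pi$ is UF and $P\in\mathscr P_0$, then $\chi_\tau(\pi,P)\le\mathbf D_\tau(P)$ and $\chi_L(\pi,P)\le\mathbf D_L(P)$.*

(ii) *If $\pi$ is UM and $\mathbf G(P)<\infty$, then $\mathbf P^{\pi,P}[\tau\ge N]$ and $\mathbf P^{\pi,P}[L\ge N]$ are at least $N^{-\mathbf G(P)-o(1)}$.*

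PROOF. (i) By continuity, it suffices to consider the two kinds of flows whose closure is $\mathscr M$.

*Case 1: $m\in\mathscr F_f$, $f\ne f^*$, $\psi^-(m)<0$.* Complete the rows of $m$ to a law $Q$ with $q_zv_z(m)<0$ for all $z\notin f$. Then $f$ is uniquely optimal under $Q$, and by (F1) the other pairs are used $o(N)$ times in expectation. The arc counts $n$ of the first $N$ periods are balanced up to one unit, and $\Delta(n,Q)/N\to0$ in probability. Hence $n/N\to m$ in probability under $Q$.

Let $E_N$ be the event that a mistake occurs in $[(1-\epsilon)N,N)$ and the loss before period $N$ is at least $(1-\epsilon)N\phi(m)$. Since $\phi(m)>0$, its probability under $Q$ tends to $1$. By (5.1), $\mathbf P^{\pi,P}[E_N]\ge\exp\{-N\mathbf I_P(m)-o(N)\}$. Letting $\epsilon\to0$ gives $\chi_\tau\le\mathbf I_P(m)$ and $\chi_L\le\mathbf I_P(m)/\phi(m)$.

*Case 2: $m\in\mathscr F_{f^*}$, $\psi^+(m)>0$.* Here $\phi(m)=0$, so only $\chi_\tau$ is concerned. Complete the rows of $m$ to a law $Q$ under which $f^*$ is not optimal. Let $\sigma$ be the first mistake at or after period $N$. Under $Q$ we have $\sigma<\infty$ almost surely, for otherwise (F1) and (F2) would give linear regret. The same holds under the equivalent measure $\mathbf Q_N$ that uses $P$ before period $N$ and $Q$ afterwards.

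Between $N$ and $\sigma$ the process follows $f^*$. The log likelihood ratio of $\mathbf Q_N$ to $\mathbf P^{\pi,P}$ is then an additive functional of an irreducible chain, with stationary mean $\mathbf I_P(m)$. Put $D=\mathbf I_P(m)+\epsilon$. By the ergodic theorem there is $C$, independent of $N$, such that with $\mathbf Q_N$-probability at least $1/2$ its value at $\sigma$ is at most $C+(\sigma-N)D$. Therefore
$$\frac12\le\sum_{t\ge N}e^{C+tD}\,\mathbf P^{\pi,P}[\sigma=t]\le\sum_{t\ge N}e^{C+tD}\,\mathbf P^{\pi,P}[\tau\ge t].$$
If $\chi_\tau>D$, the right side tends to zero as $N\to\infty$. Hence $\chi_\tau\le\mathbf I_P(m)$.

(ii) We adapt the argument of Fan and Glynn (2024). Let $f$ attain $\mathbf G(P)$. Form $Q$ from $P$ by replacing the row of each improving pair $z$ with the vector given by Lemma 3(iii) for $\gamma=\gamma(p_z,v_z)+\epsilon$. Then $f\in\mathscr O(Q)$, and each changed pair is critical under $Q$, with $\mathbf K(z;Q)=K(q_z,v_z)$. Since $\pi$ is UM, the sum in (5.1) is at most $(\mathbf G(P)+d\epsilon+o(1))\log N$.

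Policies in $\mathscr O(Q)$ avoid the changed pairs, so under $P$ they have the same gain as $f$. The product sets $\mathscr O(Q)$ and $\mathscr O(P)$ are thus disjoint, and $O(x;Q)\cap O(x;P)=\varnothing$ for some $x$. By (F1) and (F2), with $Q$-probability tending to $1$ there are at least $\rho N/2$ mistakes before period $N$. Apply (5.1) to this event and let $\epsilon\to0$. □

**6. Optimality of trial policies.** Throughout this section $\pi^*\in C_T$ is used, and $\bar\phi=\max_z\phi^*(z;P)$. The first proposition does not depend on the forecasts.

PROPOSITION 3. *For every $P$, $\limsup R_N^{\pi^*}(P)/\log N\le\mathbf M(P)$. If $\mathbf M(P)=0$, then $R_N^{\pi^*}(P)=O(1)$, and $\mathbf P[\tau\ge N]$ and $\mathbf P[L\ge N]$ are $O(N^{-\beta})$ for every $\beta<\mathbf G(P)$.*

PROOF. Let $J$ be the index of the trial that never stops, and $\Sigma$ its starting time. By Proposition 2(i), a trial of an optimal policy with large index never stops with conditional probability at least $1/2$. By (III), $\mathbf P[J>j]=O(e^{-c\sqrt j})$. By Proposition 2(iv), $f_J$ is optimal almost surely.

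Let $0<\delta<1/2$ and let $N$ be large. If $J\le N^\delta$ and $\Sigma>N$, some trial $j\le N^\delta$ has a finite length exceeding $N^{1-\delta}\ge2\ell_j$. Proposition 2(i) and (iv) give $\mathbf P[\Sigma>N]=O(N^{\delta-(1-\delta)\beta})$ for each $\beta<\mathbf G(P)$. As $\delta$ and $\beta$ are arbitrary,
$$\mathbf P[\Sigma>N]=O(N^{-\beta})\quad\text{for every }\beta<\mathbf G(P).\tag{6.1}$$
In particular $\mathbf E\Sigma<\infty$, because $\mathbf G(P)>1$.

The mistakes of trial $J$ are probes. Bound its noncritical mistakes, and its excess probes in the sense of Proposition 2(iii), by their sums over all trials of optimal policies that are begun. Proposition 2(ii) and (iii), together with (F1), give
$$R_N^{\pi^*}(P)\le\bar\phi\,\mathbf E\Sigma+(1+\epsilon)\mathbf M(P)\log N+O(\mathbf EJ).$$
This proves the claims about regret.

If $\mathbf M(P)=0$, there are no critical pairs. The event $\tau\ge2N$ then requires either $\Sigma>N$ or a noncritical mistake at age $\ge N$ in trial $J$. The second event has probability at most $\mathbf EJ$ times a negligible function. Now use (6.1) and $L\le\bar\phi(\tau+1)$. □

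The next two results are deterministic. They hold on every history, with bounds that do not depend on the history.

LEMMA 4. *After $j$ trials, $\sum_kC_k\sum_i|Z_i|=O(j^{7/4})$. The outer sum is over the stages begun, each with its latest vectors $Z_i$.*

PROOF. Consider an update by trial $l$ of stage $k$. For each pair $z$ used by $f_l$, the row $\mu_l(z,\cdot)/\mu_l(z)$ has entries at least $\kappa/k$. Substituting it for row $z$ of $Q_l$ therefore gives a law in $\mathscr Q_k$. Apply (3.3) to that law, multiply by $\mu_l(z)$, and sum over $z$. The result is
$$\langle\Xi(Q_l),\Delta(\mu_l,Q_l)\rangle\le0.$$
Since $|\Delta(\mu_l,Q_l)|\le2$, the update increases $\sum_i\|Z_i\|_2^2$ by at most $4\ell_l^2$. Hence $\sum_i|Z_i|\le2(s_kd)^{1/2}(j+2)^{3/2}$. The choice of the $j_k$ completes the proof. □

PROPOSITION 4. *Assume (B) and let $P\in\mathscr P_0$. Let $\xi$ be a linear function on $\mathbb R^d$ with $\xi\le\mathbf I_P$ on $\mathscr M$. Let $n^{(j)}$ be the arc counts of trial $j$ before period $N$. For every $\epsilon>0$ and all large $N$, a mistake in period $N$ implies*
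$$\sum_j\mathbf I_P(n^{(j)})\ge\xi\Big(\sum_jn^{(j)}\Big)-\epsilon N.$$

PROOF. The function $F=\mathbf I_P-\xi$ is continuous, convex and positively homogeneous, and $F\ge0$ on $\mathscr M$. Fix $\eta>0$. By uniform continuity on the simplex, there is $H$ such that
$$|F(n)-F(n')|\le\eta|n|+H|n-n'|\qquad\text{whenever }|n|=|n'|.\tag{6.2}$$
By (B) and compactness, there is $\delta>0$ such that
$$F(m)\ge-\eta\qquad\text{if }m\in\mathscr F_f,\ f\ne f^*,\ \psi^-(m)\le\delta.\tag{6.3}$$
Let $J$ now denote the trial in progress in period $N$, so that $J\le\sqrt{2N}+1$. We divide the trials into three groups.

(a) *Short trials with square index, and trial $J$ if its age is less than $\ell_J$.* Their total duration is $O(J^{3/2})$. They contribute $-O(N^{3/4})$ or more to $\sum_jF(n^{(j)})$.

(b) *Completed trials that are not short, and trial $J$ if its age is at least $\ell_J$.* Suppose first that $f_j=f^*$. The trial has either stopped or is probing in period $N$. By (T2), its last record belongs to $\mathscr M$.

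Suppose next that $f_j\ne f^*$. Then (T1) applies at its current age, or one period before it stopped. If the trial is long enough, (6.3) applies to that record.

In both cases (3.1) and (6.2) give $F(n^{(j)})\ge-3\eta|n^{(j)}|$ once $|n^{(j)}|$ exceeds a constant. Since $|n^{(j)}|\ge j$, the exceptions have bounded total duration.

(c) *Short trials chosen by (IV).* By (3.1) and (6.2), for all but boundedly many $j$,
$$F(n^{(j)})\ge\ell_jF(m^{(j)})-2\eta\ell_j.\tag{6.4}$$
Fix a stage $k$. With sums over its trials in this group, put
$$\mu^i=\sum_jw_i(Q_j)\ell_j\mu_j,\qquad W_i=\sum_jw_i(Q_j)\ell_jF(m^{(j)}).$$
Then $\sum_iW_i=\sum_j\ell_jF(m^{(j)})$ and $\sum_i|\mu^i|=\sum_j\ell_j$. We claim that
$$W_i\ge-(2\eta+3H/k)|\mu^i|-HC_k|Z_i|.\tag{6.5}$$

*Case 1: $\mathscr O(Q^i)=\{f^*\}$.* By (3.2), each trial with $w_i(Q_j)>0$ was a trial of $f^*$. It stopped, so $m^{(j)}\in\mathscr M$ by (T2). Thus $W_i\ge0$.

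*Case 2: $\mathscr O(Q^i)\ne\{f^*\}$.* Let $f\in\mathscr O(Q^i)$. If $f\ne f^*$, then $\psi^-(m_f(Q^i))\le0$ by (2.1). If $f=f^*$, it is not uniquely optimal under $Q^i$, so $\psi^+(m_f(Q^i))\ge0$. In either case $m_f(Q^i)\in\mathscr M$, by (B).

For a nonnegative combination $\mu'$ of these flows, $\mathbf I_P(\mu')=\sum_z\mu'(z)\mathbf I(q_z^i,p_z)$ is linear in $\mu'$. Hence $F(\mu')\ge0$.

By (3.2) and the definition of $Z_i$,
$$|\Delta(\mu^i,Q^i)|\le|Z_i|+|\mu^i|/(kC_k).$$
Lemma 2, with $\mathscr D=\mathscr O(Q^i)$, gives such a combination $\mu'$, of the same mass as $\mu^i$, with $|\mu^i-\mu'|\le C_k|Z_i|+|\mu^i|/k$. Also $|m^{(j)}-\mu_j|\le2/k$. Using (6.2), the subadditivity of $F$, and (6.2) again, we obtain
$$W_i\ge F(\mu^i)-(\eta+2H/k)|\mu^i|\ge F(\mu')-(2\eta+3H/k)|\mu^i|-HC_k|Z_i|.$$
This proves (6.5).

The short trials in stages with $3H/k>\eta$ have bounded total duration. Sum (6.5) over $i$ and $k$, and use (6.4) and Lemma 4. Adding groups (a) and (b) gives
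$$\sum_jF(n^{(j)})\ge-5\eta N-O(N^{7/8}).$$
Take $\eta=\epsilon/6$. □

THEOREM 3. *Under (B), $\chi_\tau(\pi^*,P)\ge\mathbf D_\tau(P)$ and $\chi_L(\pi^*,P)\ge\mathbf D_L(P)$ for all $P\in\mathscr P_0$.*

PROOF. Let $0<D<\mathbf D_\tau(P)$, and let $\xi$ be $D$ times the sum of the coordinates. By Propositions 4 and 1, a mistake in period $N$ has probability at most $e^{-DN+o(N)}$. Summing over later periods proves the first claim.

Next let $0<D<\mathbf D_L(P)$ and take $\xi=D\phi$. Since $\mathbf D_\tau(P)>0$, there is $B$ such that $\mathbf P[\tau>BN]\le e^{-DN}$ for large $N$. Suppose that $\tau=t\le BN$ and $L\ge N$. Then $t\ge N/\bar\phi-1$, a mistake is made in period $t$, and the loss before $t$ is at least $N-\bar\phi$. By Propositions 4 and 1, this event has probability at most
$$\exp\{-D(N-\bar\phi)+\epsilon BN+o(N)\},$$
uniformly in $t$. Sum over $t\le BN$ and let $\epsilon\to0$. □

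**7. Comparison with the index policies.** We recall the features of the class $C_R$ of BK that are needed here. Rows are estimated from all past data, with one count added to each possible outcome. The optimality equations are solved for the estimated law, restricted to frequently used actions. The policy then maximizes an index, which for a deterministic transition from $z$ to $y$ equals $r(z)+\hat h(y)$. The only exceptions are forced selections, of which there are $O(\log^2k)$ in the first $k$ visits to a state.

By *certainty equivalence* we mean always taking an action that is optimal for the same estimated law.

PROPOSITION 5. *For every integer $b\ge3$ there is a model with $b+1$ states satisfying (A) and (B), and a law $P\in\mathscr P_0$ with $\mathbf D_\tau(P)<\infty$, such that*
$$\chi_\tau(\pi,P)\le\frac5{\log b}\,\mathbf D_\tau(P)$$
*for certainty equivalence and for every $\pi\in C_R$.*

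PROOF. The states are $0,1,\dots,b-1$ and $*$, and the process starts at $0$. From $0$ it moves to $*$ with unknown probability $\theta$ (a hit), and otherwise to $b-1$ (a miss). From $i\ge1$ it moves to $i-1$. At $*$, action $a\in\{0,\dots,b-1\}$ earns $r_a$ and leads to state $a$. All other rewards are zero. One may think of $a$ as the time spent on a job, where new jobs are found at an unknown rate.

Under action $a$, the mean return time to $0$ is $c_a(\theta)=\theta(a+2)+(1-\theta)b$, and the gain is $g_a(\theta)=\theta r_a/c_a(\theta)$. Put
$$\theta_a=1-a/b,\qquad r_0=1,\qquad r_a=r_{a-1}\,c_a(\theta_a)/c_{a-1}(\theta_a).$$
The ratio $c_a/c_{a-1}$ is strictly increasing in $\theta$. Hence $g_a>g_{a-1}$ exactly when $\theta<\theta_a$, and $a$ is optimal exactly on $[\theta_{a+1},\theta_a]$.

The bias satisfies $h(i)-h(0)=-ig$. For the flows of action $a$ we therefore have
$$\psi^+=\psi^-=\max_{a'\ne a}\{r_{a'}-r_a-(a'-a)g_a(\theta)\}.$$
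Each term is continuous and strictly monotone on $[0,1]$. The maximum vanishes only at those endpoints of $[\theta_{a+1},\theta_a]$ that lie in $(0,1)$, and it changes sign there. Thus (B) holds.

Take $\theta=1-\epsilon$ with $\epsilon<1/b$. Then $P\in\mathscr P_0$ and action $0$ is optimal. A misleading flow of action $a$ with hit frequency $\theta'$ satisfies $b(1-\theta')\ge\max(a,1)$, and so $c_a(\theta')\le4b(1-\theta')$. Its information $\mathbf I_P$ is at least $[(1-\theta')\log(1/\epsilon)-\log2]/c_a(\theta')$. Therefore
$$\frac{\log(1/\epsilon)}{4b}-\log2\le\mathbf D_\tau(P)<\infty.\tag{7.1}$$

Up to a common constant, the index of action $a$ is $r_a-a\hat g$. Here $\hat g$ is at most the optimal gain at the estimate $\hat\theta$, because it comes from a restricted problem. Lowering $\hat g$ can only raise the maximizing action. Every unforced action thus satisfies $a\ge b(1-\hat\theta)-1$, and so does every certainty equivalent action.

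Suppose that the first $n$ departures from $0$ are misses and the next $(b-1)n$ are hits. This has probability $\epsilon^n(1-\epsilon)^{(b-1)n}$. At the $k$th hit,
$$b(1-\hat\theta)=\frac{b(n+1)}{n+k+2}>1.$$
An unforced action at this hit is therefore a mistake, and its cycle lasts at least $b(1-\hat\theta)$ periods. Summing over $k$ and omitting the $O(\log^2n)$ forced selections gives $\tau\ge(1-o(1))\,nb\log b$. Hence
$$\chi_\tau(\pi,P)\le\frac{\log(1/\epsilon)-(b-1)\log(1-\epsilon)}{b\log b}.$$
Compare with (7.1) and take $\epsilon$ small. □

In this example an early run of misses leads to long jobs, and long jobs delay the observations that would correct the estimate. A trial policy discards those early data when their trial ends.

Theorem 1 has two limitations. It does not identify the best tails on the null set of laws excluded in Lemma 1(iii), although Proposition 3 applies there. It is also asymptotic, and we make no claim about the cost of computing the forecasts.

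**Appendix A**

PROOF OF LEMMA 1. (i) Fix a countable base of open sets in $\mathbb R^d$. If the first condition of (B) fails for $f$, some base set $V$ has $\inf_{V\cap\mathscr F_f}\psi^-=0$. This infimum is a Borel function of $r$. It increases by $t$ when $t$ is added to every $r(z)$ with $z\notin f$. By Fubini's theorem it vanishes only on a null set. Take the union over $V$ and $f$, and argue in the same way with suprema of $\psi^+$.

(ii) There is no critical pair, by (F3). By irreducibility, the only flow in the closure of $\mathscr F_f$ with $\mathbf I_P=0$ is $m_f(P)$. The strict inequalities defining $\mathscr P_0$ keep these flows out of the compact set $\mathscr M$.

(iii) The sets $\{P:\psi^\pm(m_f(P))=0\}$ are semialgebraic. By (B) they have empty interior, so they are null. The sets where $p_zv_z(m_f(P))=0$ and $v_z(m_f(P))\ne0$ are also null, since $v_z$ does not depend on $p_z$.

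Let $P$ lie outside these sets, with $\mathbf M(P)=0$, and let $f^*\in\mathscr O(P)$. By (2.1), $\psi^-(m_{f^*}(P))<0$. Thus no $v_z$ vanishes, and $f^*$ is uniquely optimal. By (F3), $\psi^+(m_{f^*}(P))<0$. Either every other $f$ has $\psi^-(m_f(P))>0$, in which case $P\in\mathscr P_0$, or some other $f$ has $\psi^-(m_f(P))<0$, in which case $\mathbf G(P)<\infty$. □

PROOF OF LEMMA 2. We may take $|\mu|=1$. Put $\nu(x)=\sum_a\mu(x,a)>0$ and $\sigma(a|x)=\mu(x,a)/\nu(x)$. Let $Q_\sigma$ be the transition matrix of this randomized policy, and $\nu'$ its stationary distribution. Since $\mu$ is a flow, $|\nu-\nu Q_\sigma|\le|\Delta(\mu,Q)|$. Moreover,
$$\nu-\nu'=(\nu-\nu Q_\sigma)(I-Q_\sigma+\mathbf 1\nu')^{-1}.$$
The inverse is bounded uniformly, because the matrices $Q_\sigma$ lie in a compact set of irreducible matrices.

Put $\mu'((x,a),y)=\nu'(x)\sigma(a|x)q_{(x,a)}(y)$. Then $|\mu-\mu'|\le|\Delta(\mu,Q)|+|\nu-\nu'|$. Finally, the stationary frequencies of a randomized policy in an irreducible MDP are a convex combination of those of deterministic policies (Derman 1970). Apply this to the MDP restricted to $\mathscr D$. □

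PROOF OF LEMMA 3. Write $u_\lambda=1-\lambda v/\bar v$ and $\Psi(\lambda)=\sum_yq(y)\log u_\lambda(y)$.

(i) This is the duality formula of Honda and Takemura (2010); we include the argument. If $q'v>0$, Jensen's inequality gives $\Psi(\lambda)-\mathbf I(q,q')\le\log(q'u_\lambda)\le0$.

Conversely, let $\lambda$ maximize $\Psi$ on $[0,1]$, and put $q'=q/u_\lambda$ on the support of $q$. Then $\Psi'(\lambda)=-q'v/\bar v$ and $|q'|=1+\lambda q'v/\bar v$. If $\lambda<1$, it follows that $q'$ is a probability vector with $q'v\ge0$. If $\lambda=1$, the same holds once the missing mass is placed on a maximizer of $v$. In both cases $\mathbf I(q,q')=\Psi(\lambda)$. Now mix $q'$ with a vanishing amount of a vector in $\Theta(z)$ under which $v$ has positive mean.

(ii) By convexity in $\gamma$, we have $pu_1^\gamma<1$. This persists when $v$ is replaced by $v-\delta$ for small $\delta$; make that replacement. Convexity in $\lambda$ gives $pu_\lambda^\gamma\le1$ on $[0,1]$. By Jensen's inequality, $\gamma\Psi(\lambda)-\mathbf I(q,p)\le\log(pu_\lambda^\gamma)\le0$. Apply (i).

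(iii) Choose $\lambda<1$ with $c=pu_\lambda^\gamma>1$, and put $q(y)=p(y)u_\lambda(y)^\gamma/c$. Then $q\in\Theta(z)$ and $\mathbf I(q,p)=\gamma\Psi(\lambda)-\log c<\gamma K(q,v)$. In particular $K(q,v)>0$, so $qv<0$. □

**Appendix B.** All three regimes occur in a model with two states. State $2$ has one action, earns nothing, and moves to state $1$ with probability $\eta$. State $1$ has two actions. Action $a$ earns $1$ and moves to state $2$. Action $a'$ earns $1/4$ and remains in state $1$ with probability $\theta$. Both $\eta$ and $\theta$ are unknown.

Under $a$ the gain is $g=\eta/(1+\eta)$, and the vector $v$ of action $a'$ is $(1/4-g,\,-3/4)$. Put $\theta_0=\tfrac34(1+\eta)$.

(a) If $\eta>1/3$, then $a$ is optimal and $P\in\mathscr P_0$. This is the regime of Theorem 1(ii) and (iii).

(b) If $\eta<1/3$ and $\theta<\theta_0$, then $a$ is optimal and $a'$ is critical. Every UF policy makes infinitely many mistakes.

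(c) If $\eta<1/3$ and $\theta>\theta_0$, then $a'$ is optimal and $\mathbf M(P)=0$. The regret of $\pi^*$ is bounded, but the best tail available to a UM policy is polynomial, with exponent $\mathbf G(P)=\log(1-\theta)/\log(1-\theta_0)$.
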